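# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR HETEROSKEDASTIC REGRESSION ON NON COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot proved oracle inequalities, in empirical and in integral norm, for a least squares estimator whose dimension is selected in a random set with a random penalty. Their result allows a non compact estimation set and an unbounded variance function. We give a short proof of both inequalities for the same estimator. The only external result used is the matrix Chernoff inequality. The proof also weakens the assumptions: the noise needs 4 moments instead of 10, and the volatility needs $4+4/\alpha$ moments instead of $4+56/\alpha$.

**Keywords:** Heteroskedastic regression. Least squares. Model selection. Oracle inequality. Symmetrization.

## 1. Introduction

The subject of this note is model selection for a regression with random design and unbounded conditional variance. The data are

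$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are i.i.d. real variables with density $f$. The $\varepsilon_i$ are i.i.d., centered, of variance one and independent of the design. To estimate $b$ on a set $A\subset\mathbb R$, one minimizes

$$\gamma_n(t)=\frac1n\sum_{i=1}^n\big[t^2(X_i)-2Y_it(X_i)\big] \tag{2}$$

over an $m$-dimensional space, and then chooses $m$ by penalization.

The nonasymptotic theory of such procedures was developed by Barron *et al.* (1999) and Baraud (2000, 2002). For constant $\sigma$, Comte and Genon-Catalot (2020a) allowed $A$ to be non compact, using a stability condition in the spirit of Cohen *et al.* (2013). Comte and Genon-Catalot (2020b), hereafter CGC, extended this to unbounded $\sigma$. Their main result is their Theorem 3.1. Its proof combines Talagrand's inequality, truncations of the noise and of $\sigma$, and a two-sided comparison of random and deterministic penalties based on the matrix Bernstein inequality. It also imports several results from the homoskedastic paper.

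We know of no other proof of this theorem. The closest alternative approach is to condition on the design and apply a fixed design theorem, as Dussap (2023) does for constant $\sigma$ with a result of Baraud (2000). Heteroskedastic theorems for a fixed or conditioned design are given by Gendre (2014) and, for Gaussian errors, by Caron Parte *et al.* (2026). However, their remainders contain the largest eigenvalue of the noise covariance. Here this is the maximum of $\sigma^2(X_i)$ over $X_i\in A$, so they do not directly give the $O(1/n)$ remainder of CGC.

We also condition on the design. We then control the noise by an elementary fourth moment inequality, applied to only $O(\log n)$ dimensions. The random penalty is the natural normalization in this inequality, so it has to be compared with its deterministic version only from above and at one fixed dimension.

Section 2 sets the notation and Section 3 states the theorem. Section 4 compares the two proofs and credits the ingredients. The proof is in Section 5, and the matrix Chernoff inequality is recalled in Section 6.

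## 2. Projection estimators

For $m\ge1$, let $S_m$ be spanned by $A$-supported functions $\varphi_0,\dots,\varphi_{m-1}$, orthonormal in $\mathbb L^2(A,dx)$, and put $\vec\varphi_m=(\varphi_0,\dots,\varphi_{m-1})'$. We write $h_A=h\mathbf 1_A$ and

$$\|h\|_f^2=\int_Ah^2(x)f(x)dx,\qquad \langle s,t\rangle_n=\frac1n\sum_{i=1}^ns(X_i)t(X_i),\qquad\|t\|_n^2=\langle t,t\rangle_n .$$

The last two notations also apply to vectors of $\mathbb R^n$, such as $Y=(Y_1,\dots,Y_n)'$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|_{\rm op}$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Define

$$\widehat\Psi_m=\frac1n\sum_{i=1}^n\vec\varphi_m(X_i)\vec\varphi_m(X_i)',\qquad \widehat\Psi_{m,\sigma^2}=\frac1n\sum_{i=1}^n\sigma^2(X_i)\vec\varphi_m(X_i)\vec\varphi_m(X_i)',$$

and let $\Psi_m$ and $\Psi_{m,\sigma^2}$ be their expectations. Set

$$\tau_m=\|\Psi_m^{-1}\|_{\rm op},\qquad\hat\tau_m=\|\widehat\Psi_m^{-1}\|_{\rm op},$$

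with the value $+\infty$ for a singular matrix.

When $\hat\tau_m<\infty$, the contrast (2) has a unique minimizer $\hat b_m$ on $S_m$. The vector $(\hat b_m(X_i))_{i\le n}$ is an orthogonal projection of $Y$. Hence $\|\hat b_m\|_n\le\|Y\|_n$ and $\gamma_n(\hat b_m)=-\|\hat b_m\|_n^2$.

## 3. Adaptive procedure

The assumptions of CGC, with their labels, are as follows.

**(A1)** The spaces $S_m$ increase with $m$, and $\sup_x|\vec\varphi_m(x)|^2\le c_\varphi^2m$ for all $m$.

**(A2)** The density $f$ is bounded on $A$.

**(A3)** There are $\alpha\ge1$ and $c^\star>0$ such that $\tau_m^2\ge c^\star m^\alpha$ for all $m$.

**(A4)** $\sum_{m\ge1}m\tau_me^{-m/12}\le\Sigma<\infty$.

For $n\ge2$, put $r_n=n/\log n$. Given a constant $\mathfrak d$, the deterministic and random collections are

$$\mathcal M_n=\Big\{m\ge1:\ c_\varphi^2m(\tau_m^2\vee1)\le\frac{\mathfrak d}4r_n\Big\},\qquad\widehat{\mathcal M}_n=\Big\{m\ge1:\ c_\varphi^2m(\hat\tau_m^2\vee1)\le\mathfrak d\,r_n\Big\}. \tag{3}$$

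The corresponding penalties are

$$\mathrm{pen}(m)=\kappa\frac mnV(m),\qquad V(m)=1+\|\Psi_m^{-1/2}\Psi_{m,\sigma^2}\Psi_m^{-1/2}\|_{\rm op},$$

$$\widehat{\mathrm{pen}}(m)=2\kappa\frac mn\widehat V(m),\qquad\widehat V(m)=1+\|\widehat\Psi_m^{-1/2}\widehat\Psi_{m,\sigma^2}\widehat\Psi_m^{-1/2}\|_{\rm op},$$

and the selected dimension is

$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}_n}\big\{-\|\hat b_m\|_n^2+\widehat{\mathrm{pen}}(m)\big\}. \tag{4}$$

We take $\hat b_{\hat m}=0$ if $\widehat{\mathcal M}_n$ is empty, and $\inf\emptyset=+\infty$.

**Theorem 3.1.** *In model (1), suppose that* **(A1)**, **(A3)** *and* **(A4)** *hold, and that*

$$\mathbb E[\varepsilon_1^4]<\infty,\qquad\mathbb E[b_A^4(X_1)]<\infty,\qquad\mathbb E\big[|\sigma_A(X_1)|^{4+4/\alpha}\big]<\infty .$$

*Let $0<\mathfrak d\le1/256$ and $\kappa\ge64$, and let $\|\cdot\|_*$ be either $\|\cdot\|_n$ or $\|\cdot\|_f$. Then, for all $n\ge2$,*

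$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_*^2\big]\le\inf_{m\in\mathcal M_n}\Big(34\inf_{t\in S_m}\|b_A-t\|_f^2+160\,\mathrm{pen}(m)\Big)+\frac{C'}n. \tag{5}$$

*The constant $C'$ depends only on $f$, $b$, $\sigma$, $\mathbb E[\varepsilon_1^4]$ and the constants in the assumptions.*

CGC take

$$\mathfrak d=\min\Big\{\frac{1/192}{(\|f\|_\infty\vee1)+1/3},\ \frac38\sqrt{c^\star}\Big\},$$

which lies in $(0,1/256]$ under **(A2)**. Their moment conditions imply ours. Thus (5) contains both conclusions, (18) and (19), of their Theorem 3.1, with $\kappa_0=64$ and $C=C_1=160$. For the Laguerre and Hermite bases, where CGC use $\alpha=1$, the required moment of $\sigma_A(X_1)$ drops from order 60 to order 8.

## 4. Concluding remarks

The proof is shorter than that of CGC for three reasons.

1. A single one-sided matrix inequality (Lemma 5.1) handles both collections and both norms. It replaces their third collection $\mathcal M_n^+$, the two imported probability bounds (their Lemma 6.1 and (33)), and the imported passage from the empirical to the integral norm.
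2. The random penalty needs only an upper bound in expectation at a fixed dimension (Lemma 5.2). The lower bound at $\hat m$ in their Lemma 6.5 and the deviation bound of their Section 6.8 are not needed.
3. The noise is controlled by a chi-square bound and a scalar variance computation (Lemmas 5.3 and 5.4). This replaces Talagrand's inequality and the two truncations in their Lemma 6.4.

Several ingredients are classical. The contrast comparison in Section 5.1 is the usual starting point of model selection proofs, including that of CGC. The use of the matrix Chernoff inequality for the stability of least squares comes from Cohen *et al.* (2013). Normalizing by a regularized Gram matrix is standard in ridge regression; see Hsu *et al.* (2014). The truncation of $\sigma$ in Lemma 5.2 follows CGC, at a different level. Lemma 5.4 is an inequality of Fuk–Nagaev type; see Einmahl and Li (2008) for such bounds in Banach spaces. Its proof starts from the usual symmetrization and Gaussian comparison (Ledoux and Talagrand, 1991, Chapters 4 and 6), which we write out. The dyadic grouping in Lemma 5.3 is a form of the standard peeling device.

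## 5. Proofs

Replacing $Y_i$ by $Y_i\mathbf 1_A(X_i)$ does not change the procedure, so we assume $b=b_A$ and $\sigma=\sigma_A$. The letter $c$ denotes constants with the dependence allowed for $C'$.

For $m\in\widehat{\mathcal M}_n$, put $\hat u_m=\widehat\Psi_m^{-1/2}\vec\varphi_m$. Its coordinates form an orthonormal basis of $S_m$ for $\langle\cdot,\cdot\rangle_n$, so $|\hat u_m|^2$ has empirical mean $m$. By **(A1)**, (3) and $x\le x^2\vee1$,

$$m\le\sup_x|\hat u_m(x)|^2\le c_\varphi^2m\hat\tau_m\le r_n/256\le n. \tag{6}$$

Likewise, for $m\in\mathcal M_n$ and $u_m=\Psi_m^{-1/2}\vec\varphi_m$,

$$m\le\sup_x|u_m(x)|^2\le c_\varphi^2m\tau_m\le r_n/1024\le n. \tag{7}$$

### 5.1. Proof of Theorem 3.1

Consider the event

$$\Omega=\big\{\Psi_m\preceq2\widehat\Psi_m\ \text{ for all }m\in\mathcal M_n\cup\widehat{\mathcal M}_n\big\},$$

which depends only on the design. On $\Omega$, every $m\in\mathcal M_n\cup\widehat{\mathcal M}_n$ satisfies

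$$\hat\tau_m\le2\tau_m\qquad\text{and}\qquad\|t\|_f^2\le2\|t\|_n^2\quad(t\in S_m). \tag{8}$$

In particular, (3) gives $\mathcal M_n\subset\widehat{\mathcal M}_n$ on $\Omega$.

With $\xi=(\sigma(X_i)\varepsilon_i)_{i\le n}$, define

$$Q_m=n\sup_{t\in S_m,\ \|t\|_n\le1}\langle\xi,t\rangle_n^2,\qquad R=\max_{m\in\widehat{\mathcal M}_n}\big(Q_m-32\,m\widehat V(m)\big)_+,$$

where an empty maximum is $0$. The next three lemmas hold under the assumptions of the theorem.

**Lemma 5.1.** $\mathbb P(\Omega^c)\le n^{-5}$.

**Lemma 5.2.** *There is $n_0$, depending only on $c_\varphi$, $c^\star$, $\alpha$ and the law of $\sigma(X_1)$, such that $\mathbb E[\widehat V(m)\mathbf 1_\Omega]\le5V(m)$ for all $n\ge n_0$ and $m\in\mathcal M_n$.*

**Lemma 5.3.** $\mathbb E[R\mathbf 1_\Omega]\le c$.

We first dispose of $\Omega^c$ and of small $n$. By (6) and the Cauchy–Schwarz inequality,

$$\|\hat b_{\hat m}\|_\infty^2\le n\|\hat b_{\hat m}\|_n^2\le n\|Y\|_n^2.$$

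Hence $\|\hat b_{\hat m}-b\|_*^2\le2n\|Y\|_n^2+2\|b\|_*^2$. Since $Y_1$ and $b(X_1)$ have fourth moments,

$$\mathbb E^{1/2}\big[\|\hat b_{\hat m}-b\|_*^4\big]\le cn.$$

For $n<n_0$, the risk is therefore at most $cn_0^2/n$, which proves (5). For every $n$, the Cauchy–Schwarz inequality and Lemma 5.1 show that $\Omega^c$ contributes at most $cn^{-3/2}$ to the risk.

Now let $n\ge n_0$, fix $m\in\mathcal M_n$ and $t\in S_m$, and work on $\Omega$. Put $h=\hat b_{\hat m}-t\in S_{m\vee\hat m}$. Since $m\in\widehat{\mathcal M}_n$, (4) gives $\gamma_n(\hat b_{\hat m})+\widehat{\mathrm{pen}}(\hat m)\le\gamma_n(t)+\widehat{\mathrm{pen}}(m)$, that is,

$$\|h\|_n^2\le2\langle b-t,h\rangle_n+2\langle\xi,h\rangle_n+\widehat{\mathrm{pen}}(m)-\widehat{\mathrm{pen}}(\hat m).$$

Using $2xy\le4x^2+y^2/4$ twice, we obtain

$$\begin{aligned}\tfrac12\|h\|_n^2&\le4\|b-t\|_n^2+\frac4nQ_{m\vee\hat m}+\widehat{\mathrm{pen}}(m)-\widehat{\mathrm{pen}}(\hat m)\\&\le4\|b-t\|_n^2+2\,\widehat{\mathrm{pen}}(m)+\frac{4R}n .\end{aligned}$$

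The second line holds because, for $\kappa\ge64$,

$$\frac4n(Q_{m\vee\hat m}-R)\le\widehat{\mathrm{pen}}(m\vee\hat m)\le\widehat{\mathrm{pen}}(m)+\widehat{\mathrm{pen}}(\hat m).$$

By (8), $\|h\|_*^2\le2\|h\|_n^2$ for both norms. Therefore

$$\|\hat b_{\hat m}-b\|_*^2\le2\|b-t\|_*^2+4\|h\|_n^2\le2\|b-t\|_*^2+32\|b-t\|_n^2+16\,\widehat{\mathrm{pen}}(m)+\frac{32R}n .$$

Since $\mathbb E\|b-t\|_n^2=\|b-t\|_f^2$, Lemmas 5.2 and 5.3 yield

$$\mathbb E\big[\|\hat b_{\hat m}-b\|_*^2\mathbf 1_\Omega\big]\le34\|b-t\|_f^2+160\,\mathrm{pen}(m)+\frac cn .$$

Taking the infimum over $t$ and $m$ proves (5). □

### 5.2. Proof of Lemma 5.1

We may assume $r_n\ge256$, since otherwise both collections are empty by (6) and (7). For $1\le m\le n$, put

$$\rho_m=\frac{256\,c_\varphi^2m}{r_n},\qquad B=(\Psi_m+\rho_mI)^{-1/2},\qquad Z_i=\frac1nB\big(\vec\varphi_m(X_i)\vec\varphi_m(X_i)'+\rho_mI\big)B.$$

The $Z_i$ are independent and positive semidefinite, and $\sum_i\mathbb EZ_i=I$. As $\rho_m\le c_\varphi^2m$,

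$$\|Z_i\|_{\rm op}\le\frac{2c_\varphi^2m}{n\rho_m}=\frac1{128\log n}.$$

By Theorem 6.1(ii) with $\delta=1/3$, the inequality $\sum_iZ_i\succeq\frac23I$ fails with probability at most $mn^{-64/9}\le n^{-6}$. After rearranging and taking a union bound, we have with probability at least $1-n^{-5}$

$$2\Psi_m\preceq3\widehat\Psi_m+\rho_mI\qquad\text{for all }m\le n. \tag{9}$$

If $m\in\widehat{\mathcal M}_n$, then (6) gives $m\le n$ and $\rho_mI\preceq\widehat\Psi_m$. If $m\in\mathcal M_n$, then (7) gives $m\le n$ and $\rho_mI\preceq\Psi_m/4$. In either case, (9) implies $\Psi_m\preceq2\widehat\Psi_m$. □

### 5.3. Proof of Lemma 5.2

Fix $m\in\mathcal M_n$ and let

$$H=\frac1n\sum_{i=1}^n\sigma^2(X_i)u_m(X_i)u_m(X_i)'.$$

Then $\|\mathbb EH\|_{\rm op}=V(m)-1$, and on $\Omega$,

$$\widehat V(m)-1=\sup_{y\ne0}\frac{y'\widehat\Psi_{m,\sigma^2}y}{y'\widehat\Psi_my}\le2\sup_{y\ne0}\frac{y'\widehat\Psi_{m,\sigma^2}y}{y'\Psi_my}=2\|H\|_{\rm op}.$$

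Since $V(m)\ge1$, it suffices to prove $\mathbb E\|H\|_{\rm op}\le2V(m)$.

Put $p=2+2/\alpha$. By (3) and **(A3)**, we have $(c_\varphi^2m\tau_m)^2\le c_\varphi^2mr_n$ and $c_\varphi^2c^\star m^{1+\alpha}\le r_n$. Together these give

$$c_\varphi^2m\tau_m\le a\,r_n^{1-1/p},\qquad a=c_\varphi(c_\varphi^2c^\star)^{-1/(2+2\alpha)}.$$

With $T_n=r_n^{1/p}/a$, it follows from (7) that

$$\sup_x|u_m(x)|^2\le r_n/T_n=a^pT_n^{p-1}. \tag{10}$$

Write $H=H_1+H_2$, where $H_1$ collects the terms with $\sigma^2(X_i)\le T_n$. By (10), each summand of $H_1$ has norm at most $1/\log n$. Since $\mathbb EH_1\preceq\mathbb EH$ and $m\le n$, Theorem 6.1(i) gives

$$\mathbb E\|H_1\|_{\rm op}\le(e-1)(V(m)-1)+1\le2V(m)-1.$$

For $H_2$, the triangle inequality and (10) give

$$\mathbb E\|H_2\|_{\rm op}\le a^pT_n^{p-1}\,\mathbb E\big[\sigma^2(X_1)\mathbf 1_{\sigma^2(X_1)>T_n}\big]\le a^p\,\mathbb E\big[|\sigma(X_1)|^{2p}\mathbf 1_{\sigma^2(X_1)>T_n}\big]. \tag{11}$$

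The right-hand side does not depend on $m$. It tends to $0$ because $2p=4+4/\alpha$ and $T_n\to\infty$. Choose $n_0$ so that it is at most $1$ for all $n\ge n_0$. □

Under the moment assumption of CGC, the right-hand side of (11) is at most $a^pT_n^{-26/\alpha}\,\mathbb E|\sigma(X_1)|^{4+56/\alpha}$. In that case $n_0$ can be chosen to depend on $\sigma$ only through this moment.

### 5.4. Proof of Lemma 5.3

We use the following inequality, proved in Section 5.5.

**Lemma 5.4.** *Let $W_1,\dots,W_n$ be independent centered vectors of $\mathbb R^m$ with finite fourth moments, and let $v>0$ satisfy $\sum_i\mathbb E[W_iW_i']\preceq vI$. Then*

$$\mathbb E\Big(\Big|\sum_iW_i\Big|^2-16\,mv\Big)_+\le10\,ve^{-m/7}+\frac{10}{mv}\sum_i\mathbb E|W_i|^4 .$$

Let $\mathbb E_X$ denote expectation given the design. This conditioning fixes $\Omega$, $\widehat{\mathcal M}_n$ and all the $\widehat V(m)$. For $m\in\widehat{\mathcal M}_n$, take $W_i=n^{-1/2}\sigma(X_i)\varepsilon_i\hat u_m(X_i)$. Then

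$$\Big|\sum_iW_i\Big|^2=Q_m,\qquad\sum_i\mathbb E_X[W_iW_i']=\widehat\Psi_m^{-1/2}\widehat\Psi_{m,\sigma^2}\widehat\Psi_m^{-1/2}\preceq\widehat V(m)I.$$

By (6) and (3), $|\hat u_m|^4\le(c_\varphi^2m\hat\tau_m)^2\le c_\varphi^2mr_n$. Hence

$$\sum_i\mathbb E_X|W_i|^4\le\frac{mD}{\log n},\qquad\text{where }D=c_\varphi^2\,\mathbb E[\varepsilon_1^4]\,\|\sigma^2\|_n^2 .$$

Lemma 5.4 now gives

$$\mathbb E_X\big(Q_m-16\,m\widehat V(m)\big)_+\le10\,\widehat V(m)e^{-m/7}+\frac{10D}{\widehat V(m)\log n}. \tag{12}$$

Partition $\widehat{\mathcal M}_n$ into the blocks $\{m:2^k\le m\widehat V(m)<2^{k+1}\}$, $k\ge0$. Let $m_k$ be the largest element of block $k$; sums over $k$ run over the nonempty blocks. The $m_k$ are distinct and depend only on the design. If $m$ is in block $k$, then $Q_m\le Q_{m_k}$ by nestedness, and $2m\widehat V(m)\ge m_k\widehat V(m_k)$. Therefore

$$R\le\sum_k\big(Q_{m_k}-16\,m_k\widehat V(m_k)\big)_+ . \tag{13}$$

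It remains to sum the two terms of (12) over the $m_k$. On $\Omega$, (6) and (8) give $\widehat V(m)\le1+2c_\varphi^2m\tau_m\|\sigma\|_n^2$. So, by **(A4)**,

$$\sum_k\widehat V(m_k)e^{-m_k/7}\le7+2c_\varphi^2\Sigma\|\sigma\|_n^2 .$$

Moreover, $\widehat V(m_k)\ge\max(1,2^k/n)$ because $m_k\le n$. Thus

$$\sum_k\frac1{\widehat V(m_k)}\le\sum_{k\ge0}\min(1,n2^{-k})\le\log_2n+3\le6\log n .$$

Combining these two bounds with (12) and (13), and integrating over the design, we get

$$\mathbb E[R\mathbf 1_\Omega]\le70+20\,c_\varphi^2\Sigma\,\mathbb E[\sigma^2(X_1)]+60\,c_\varphi^2\,\mathbb E[\varepsilon_1^4]\,\mathbb E[\sigma^4(X_1)].\qquad\square$$

### 5.5. Proof of Lemma 5.4

The function $F(x)=(|x|^2-16mv)_+$ is convex. Let $(\widetilde W_i)$ be an independent copy of $(W_i)$. Let $g_1,\dots,g_n$ be i.i.d. standard Gaussian variables independent of both sequences, and let $s_i$ be the sign of $g_i$. Then

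$$\mathbb EF\Big(\sum_iW_i\Big)\le\mathbb EF\Big(\sum_is_i(W_i-\widetilde W_i)\Big)\le\mathbb EF\Big(2\sum_is_iW_i\Big)\le\mathbb EF\Big(\sqrt{2\pi}\sum_ig_iW_i\Big).$$

The first step uses Jensen's inequality and the symmetry of $W_i-\widetilde W_i$. The second uses convexity. The third uses Jensen's inequality and $\mathbb E[g_i\mid s_i]=\sqrt{2/\pi}\,s_i$.

Given $(W_i)$, the vector $\sum_ig_iW_i$ is centered Gaussian with covariance $G=\sum_iW_iW_i'$. Its squared norm therefore has the same law as

$$U=|G^{1/2}z|^2=\sum_i(z'W_i)^2,$$

where $z\sim\mathcal N(0,I_m)$ is independent of $(W_i)$.

Now condition on $z$ instead. Then $U$ is a sum of independent real variables, so

$$\mathbb E[U\mid z]\le v|z|^2,\qquad\mathbb E\big(U-\mathbb E[U\mid z]\big)^2\le\sum_i\mathbb E(z'W_i)^4=3\sum_i\mathbb E|W_i|^4 .$$

Since $16\ge5\pi$,

$$\begin{aligned}\mathbb EF\Big(\sum_iW_i\Big)&\le2\pi\,\mathbb E\big(U-\tfrac52mv\big)_+\\&\le2\pi v\,\mathbb E\big(|z|^2-2m\big)_++2\pi\,\mathbb E\big(U-\mathbb E[U\mid z]-\tfrac12mv\big)_+ .\end{aligned}$$

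For the first term, use $x_+\le(4/e)e^{x/4}$ and $\mathbb Ee^{|z|^2/4}=2^{m/2}$. For the second, use $(x-y)_+\le x^2/(4y)$, valid for $y>0$. This gives

$$\mathbb EF\Big(\sum_iW_i\Big)\le\frac{8\pi}e\,v\Big(\frac2e\Big)^{m/2}+\frac{3\pi}{mv}\sum_i\mathbb E|W_i|^4 .$$

Finally, $8\pi/e<10$, $3\pi<10$ and $(1-\log2)/2>1/7$. □

## 6. Theoretical tools

**Theorem 6.1** (Matrix Chernoff inequality). *Let $Z_1,\dots,Z_n$ be independent, symmetric, positive semidefinite $m\times m$ random matrices with $\|Z_i\|_{\rm op}\le L$ a.s., and let $Z=\sum_iZ_i$.*

(i) $\mathbb E\|Z\|_{\rm op}\le(e-1)\|\mathbb EZ\|_{\rm op}+L\log m$.

(ii) *If $\mathbb EZ=I$ and $0<\delta<1$, the smallest eigenvalue of $Z$ satisfies*

$$\mathbb P\big(\lambda_{\min}(Z)\le1-\delta\big)\le m\,e^{-\delta^2/(2L)}.$$

Both statements are contained in Theorem 5.1.1 of Tropp (2015). For (i), take $\theta=1$ there. For (ii), use $e^{-\delta}(1-\delta)^{-(1-\delta)}\le e^{-\delta^2/2}$.

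## References

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467–493.

Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Statist.* **6**, 127–146.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. Preprint, arXiv:2609.29231.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.

Comte, F. and Genon-Catalot, V. (2020a). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023–1054.

Comte, F. and Genon-Catalot, V. (2020b). Regression function estimation on non compact support in an heteroskedastic model. *Metrika* **83**, 93–128. Statements and numbering refer to the preprint dated December 31, 2018.

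Dussap, F. (2023). Nonparametric multiple regression by projection on non-compactly supported bases. *Ann. Inst. Statist. Math.* **75**, 731–771.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677–6693.

Gendre, X. (2014). Model selection and estimation of a component in additive regression. *ESAIM Probab. Statist.* **18**, 77–116.

Hsu, D., Kakade, S. M. and Zhang, T. (2014). Random design analysis of ridge regression. *Found. Comput. Math.* **14**, 569–600.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8**, 1–230.
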